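# A Short Convergence Proof for Consensus Optimization with the Supervisory Stepsize Rule

Claude

*Autonomous unpublished manuscript*

Kusunoki, Hayashi, Hatanaka and Tatsumi proved that consensus optimization with their supervisory stepsize rule converges to the optimum. Their theorem assumes Lipschitz gradients, a strongly convex mean objective, a small scale factor, and two conditions on the trajectory. We give a shorter, self-contained proof under the same hypotheses. The average state moves part of the way toward the point that a full step would reach. Measuring its new position from the two ends of this segment gives two inequalities, from which the adaptive stepsize can be eliminated. The result is a telescoping bound that proves convergence and also gives an $O(1/k)$ rate. With a spectral condition on the consensus update and a modified bound on the scale factor, the same proof needs neither trajectory condition.

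## 1. Introduction

In consensus optimization, agents on a network minimize the mean of their objective functions by combining local averaging with local gradient steps [2]. A constant stepsize generally leads only to a neighborhood of the optimum [3], while a suitable diminishing stepsize gives exact convergence on a schedule fixed in advance [4]. For smooth and strongly convex objectives, both cases have simple analyses based on contraction mappings [5].

Kusunoki et al. [1] let a supervisor choose the stepsize from the degree to which the agents' gradients agree. Related ratios appear in stochastic optimization, as gradient diversity [6] and as variance adaptation factors [7]. This stepsize depends on the states, so its decay and its non-summability cannot be assumed.

The convergence proof in [1], which is the only one we know, has three stages. First, a weighted maximum of two errors is shown to decrease by iteration-dependent factors, which may approach 1. Second, a separate limit argument shows that a bounded trajectory with vanishing stepsizes converges. Third, a case analysis on the limiting factors connects these two facts.

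In this paper, we remove the second and third stages. We keep the weighted maximum $V_k$ of [1] and the basic estimates behind it, but apply them to a *full* step, for which the contraction factor is constant. Two triangle inequalities then give

$$
V_k^2\le C\,(V_k-V_{k+1}),
$$

and summing over $k$ finishes the proof. Viewing an update as a partial move toward a target is the familiar device of averaged iterations [8]. The point specific to this rule is that the fraction traveled also controls the distance to the target.

Section 2 fixes the problem and the algorithm. Section 3 proves the one classical fact that we need. Section 4 proves the convergence theorem of [1]. Section 5 collects by-products that the proof does not depend on, and Section 6 concludes.

## 2. Consensus Algorithm and Stepsize Rule

### 2.1 Optimization Problem and State Update

Let $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$ be differentiable convex functions whose gradients are $\Lambda_{\max}$-Lipschitz. The problem is

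$$
\min_{x\in\mathbb R^m} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

Throughout, there are constants $0<\sigma\le\Lambda$ such that, for all $x,y$,

$$
(\nabla f(x)-\nabla f(y))^\top(x-y)\ge\sigma\|x-y\|^2,\qquad
\|\nabla f(x)-\nabla f(y)\|\le\Lambda\|x-y\|. \tag{2}
$$

We write $x^*$ for the minimizer.

Let $L$ be the Laplacian of a connected undirected graph on the $n$ agents, and let $P=I-rL$ with $r\ge0$. From arbitrary initial states, the agents iterate

$$
\hat x_i^k=\sum_{j=1}^nP_{ij}x_j^k,\qquad
x_i^{k+1}=\hat x_i^k-s_kg_i^k,\qquad g_i^k=\nabla f_i(\hat x_i^k). \tag{3}
$$

### 2.2 Supervisory Stepsize

Denote the mean and the root mean square of the gradients by

$$
g^k=\frac1n\sum_{i=1}^n g_i^k,\qquad
R_k=\Big(\frac1n\sum_{i=1}^n\|g_i^k\|^2\Big)^{1/2}.
$$

For a scale factor $\alpha>0$, the rule of [1] is

$$
s_k=\alpha\beta_k,\qquad \beta_k=\|g^k\|/R_k, \tag{4}
$$

with $\beta_k=0$ if $R_k=0$. In all cases,

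$$
0\le\beta_k\le1,\qquad \beta_kR_k=\|g^k\|. \tag{5}
$$

Since the columns of $P$ sum to 1, the average state $\bar x^k=\frac1n\sum_i x_i^k$ satisfies

$$
\bar x^{k+1}=\bar x^k-\alpha\beta_kg^k. \tag{6}
$$

## 3. Descent Property of the Gradient Update

The following fact and its Hessian proof are classical [5,9]. We include the proof so that nothing below rests on a citation.

**[Proposition 1]** If $0<\alpha\le2/(\sigma+\Lambda)$, then the map $x\mapsto x-\alpha\nabla f(x)$ is $(1-\alpha\sigma)$-Lipschitz.

(Proof) Suppose first that $f$ is smooth. By (2), the Jacobian $I-\alpha\nabla^2f$ is symmetric with eigenvalues in $[1-\alpha\Lambda,\,1-\alpha\sigma]$. Since $\alpha\Lambda-1\le1-\alpha\sigma$, its norm is at most $1-\alpha\sigma$. For general $f$, convolve with a smooth, compactly supported probability density. This preserves (2), and the gradients converge pointwise to $\nabla f$ as the support shrinks to the origin. □

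## 4. Convergence Analysis by Comparison with a Full Step

We measure the error of the average and the disagreement by

$$
\zeta_k=\|\bar x^k-x^*\|,\qquad
\delta_k=\frac1n\sum_{i=1}^n\|x_i^k-\bar x^k\|.
$$

The two trajectory conditions of [1] are as follows.

**Assumption 1** For some $\rho\in(0,1]$ and all $k\ge1$, we have $\frac1n\sum_i\|\hat x_i^k-\bar x^k\|\le(1-\rho)\delta_k$.

**Assumption 2** For some $\eta\ge0$ and all $k\ge1$, we have $\|g^k\|\le\eta\|\nabla f(\bar x^k)\|$.

Put $M=(1-\rho)\Lambda_{\max}$. The condition on the scale factor is¹

$$
0<\alpha\le\frac2{\sigma+\Lambda},\qquad \alpha M\Lambda\eta<\rho\sigma. \tag{7}
$$

When $M\eta>0$, the second inequality reads $\alpha<\frac{\rho}{1-\rho}\frac{\sigma}{\Lambda\Lambda_{\max}\eta}$. By (7), we can fix $\theta>0$ with $M<\sigma\theta$ and $\theta\alpha\Lambda\eta<\rho$. Define

$$
V_k=\max\{\zeta_k,\theta\delta_k\},\qquad
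q=\max\Big\{1-\alpha\sigma+\frac{\alpha M}{\theta},\ 1-\rho+\theta\alpha\Lambda\eta\Big\}\in[0,1).
$$

Finally, let

$$
z^k=\bar x^k-\alpha g^k
$$

be the point that the average would reach with the full stepsize $\alpha$.

**[Lemma 1]** Under Assumptions 1 and 2 and condition (7), for all $k\ge1$,

$$
\|z^k-x^*\|\le qV_k,\qquad \theta\delta_{k+1}\le qV_k.
$$

(Proof) By Assumption 1,

$$
\|g^k-\nabla f(\bar x^k)\|\le\frac{\Lambda_{\max}}n\sum_{i=1}^n\|\hat x_i^k-\bar x^k\|\le M\delta_k. \tag{8}
$$

Since $\nabla f(x^*)=0$, Proposition 1 gives $\|z^k-x^*\|\le(1-\alpha\sigma)\zeta_k+\alpha M\delta_k\le qV_k$.

Next, (3) and (6) give

$$
x_i^{k+1}-\bar x^{k+1}=(\hat x_i^k-\bar x^k)-\alpha\beta_k(g_i^k-g^k).
$$

A variance is at most the second moment, so the root mean square of the numbers $\|g_i^k-g^k\|$ is at most $R_k$, and hence so is their mean. Using (5), we obtain

$$
\delta_{k+1}\le(1-\rho)\delta_k+\alpha\|g^k\|. \tag{9}
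$$

Assumption 2 gives $\|g^k\|\le\Lambda\eta\zeta_k\le\Lambda\eta V_k$, and therefore $\theta\delta_{k+1}\le qV_k$. □

We can now prove Theorem 1 of [1].

**[Theorem 1]** Let the states be generated by (3) and (4). Under Assumptions 1 and 2 and condition (7), $x_i^k\to x^*$ for every $i$.

(Proof) By (6), $\bar x^{k+1}=(1-\beta_k)\bar x^k+\beta_kz^k$. By (5), this point is within $\alpha\|g^k\|=\alpha\beta_kR_k$ of $z^k$. Lemma 1 therefore gives two bounds:

$$
\zeta_{k+1}\le(1-\beta_k)V_k+\beta_kqV_k,\qquad
\zeta_{k+1}\le qV_k+\alpha\beta_kR_k.
$$

Both right-hand sides are at least $qV_k\ge\theta\delta_{k+1}$, so both also bound $V_{k+1}$. With $\varepsilon=1-q>0$ and $D_k=V_k-V_{k+1}$, this says

$$
\varepsilon\beta_kV_k\le D_k,\qquad \varepsilon V_k\le D_k+\alpha\beta_kR_k. \tag{10}
$$

Multiply the second inequality by $\varepsilon V_k$ and use the first to eliminate $\beta_k$:

$$
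\varepsilon^2V_k^2\le(\varepsilon V_k+\alpha R_k)\,D_k. \tag{11}
$$

By (10), $D_k\ge0$, so $V_k\le V_1$. By the definition of $V_k$ and Assumption 1,

$$
\max\{\|x_i^k-x^*\|,\ \|\hat x_i^k-x^*\|\}\le\zeta_k+n\delta_k\le(1+n/\theta)V_k. \tag{12}
$$

Hence the points $\hat x_i^k$ are bounded, and so is $R_k$. Thus (11) gives a constant $C>0$ such that

$$
V_k^2\le C\,(V_k-V_{k+1})\qquad(k\ge1). \tag{13}
$$

Summing yields $\sum_{k\ge1}V_k^2\le CV_1$. Therefore $V_k\to0$, and (12) completes the proof. □

The two inequalities in (10) have complementary roles. The first gives progress when $\beta_k$ is large. The second shows that $\beta_k$ can be small only if progress has been made anyway or $V_k$ is already small. This is why vanishing stepsizes need no separate treatment.

Larger scale factors $\alpha<2/\Lambda$, mentioned in a footnote of [1], need no new argument. Inequalities (2) remain true with $\sigma'=\min\{\sigma,2/\alpha-\Lambda\}$ in place of $\sigma$, so Theorem 1 applies whenever $\alpha M\Lambda\eta<\rho\sigma'$.

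¹ Some formulas are corrupted in the copy of [1] available to us, and we have read them from the proofs there. The first part of (7) is the range used in the proof of its Lemma 2. The second part says exactly that the bracket in its (24) is positive for the largest $\theta$ that keeps its (25) nonnegative for all $\beta_k\in[0,1]$. Placing the norm inside the sum defining $g^k$ in Assumption 2 would give a stronger hypothesis, which is also covered.

## 5. Consequences of the Analysis

### 5.1 Convergence Rates

An early linear phase and a late sublinear phase are described informally in [1]. Inequality (11) makes both precise. Let

$$
R_*=\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2\Big)^{1/2}.
$$

**[Proposition 2]** Under the hypotheses of Theorem 1, the following statements hold.

1. $\|x_i^k-x^*\|=O(1/k)$ for every $i$.
2. There is $\tau\in(0,1)$ such that $V_{k+1}\le(1-\tau)V_k$ whenever $k\ge1$ and $V_k\ge\alpha R_*$. In particular, convergence is linear if $R_*=0$.
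3. If $R_*>0$, then either $\bar x^k=x^*$ for all large $k$, or $\liminf_{k\to\infty}k\zeta_k>0$.

(Proof) 1. We use the standard inversion of (13). Enlarge $C$ so that $C\ge V_1$. As long as $V_{k+1}>0$,

$$
\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{D_k}{V_k^2}\ge\frac1C.
$$

Once $V_k$ vanishes, it stays zero. Hence $V_k\le C/k$, and (12) applies.

2. By (12), $R_k\le R_*+BV_k$ with $B=\Lambda_{\max}(1+n/\theta)$. If $V_k\ge\alpha R_*$, then $\alpha R_k\le(1+\alpha B)V_k$, and (11) gives the claim with $\tau=\varepsilon^2/(\varepsilon+1+\alpha B)$.

3. We have $R_k\to R_*>0$ and $\zeta_k\to0$. By (6) and Assumption 2, there are $c>0$ and $K$ such that, for $k\ge K$,

$$
\|\bar x^{k+1}-\bar x^k\|=\alpha\|g^k\|^2/R_k\le c\zeta_k^2,\qquad c\zeta_k\le\tfrac12.
$$

If $\zeta_k>0$ for some $k\ge K$, then $\zeta_{k+1}\ge\zeta_k(1-c\zeta_k)>0$ and $1/\zeta_{k+1}\le1/\zeta_k+2c$. By induction, $\liminf k\zeta_k\ge1/(2c)$. □

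### 5.2 Convergence without the Trajectory Assumptions

Assumptions 1 and 2 concern the generated sequence, so they are hard to check in advance. They can be replaced by conditions on the data. Let $n\ge2$, and let $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ be the nonzero eigenvalues of $L$.

**[Proposition 3]** In the setting of Section 2, suppose that $0<r<2/\lambda_1$. Put $\rho=1-\max\{|1-r\lambda_1|,|1-r\lambda_{n-1}|\}$ and $M=(1-\rho)\Lambda_{\max}$. If

$$
0<\alpha\le\frac2{\sigma+\Lambda},\qquad \alpha M(\sigma+\Lambda)<\rho\sigma,
$$

then $\|x_i^k-x^*\|=O(1/k)$ for every $i$ and all initial states.

(Proof) Redefine $\delta_k$ as the root mean square of the numbers $\|x_i^k-\bar x^k\|$, and replace $\Lambda\eta$ by $\sigma+\Lambda$ in the definitions of $\theta$ and $q$. On the vectors with zero sum, the symmetric matrix $P$ has norm $1-\rho$. Hence the root mean square of the numbers $\|\hat x_i^k-\bar x^k\|$, and also their mean, is at most $(1-\rho)\delta_k$. This gives (8) and (12), and it gives (9) by Minkowski's inequality. In place of Assumption 2, we use (8) and $M<\sigma\theta$ to obtain

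$$
\|g^k\|\le\Lambda\zeta_k+M\delta_k\le(\sigma+\Lambda)V_k.
$$

Thus both inequalities of Lemma 1 hold. The proofs of Theorem 1 and Proposition 2, part 1, apply unchanged. □

## 6. Concluding Remarks

We have proved the convergence theorem of [1] under its original hypotheses by comparing the adaptive step with a full step. After the one-step estimates of Lemma 1, the proof consists of two triangle inequalities, the elimination of $\beta_k$, and a telescoping sum. The same inequality gives an $O(1/k)$ rate, and Proposition 3 gives conditions for this rate that can be checked before running the algorithm. We have not determined the largest scale factor for which convergence holds.

## References

[1] Y. Kusunoki, N. Hayashi, T. Hatanaka and K. Tatsumi: Adaptive stepsize rule for consensus optimization by supervisory control architecture; *Transactions of the Institute of Systems, Control and Information Engineers*, Vol. 32, No. 9, pp. 338–348 (2019)

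[2] A. Nedić and A. Ozdaglar: Distributed subgradient methods for multi-agent optimization; *IEEE Transactions on Automatic Control*, Vol. 54, No. 1, pp. 48–61 (2009)

[3] K. Yuan, Q. Ling and W. Yin: On the convergence of decentralized gradient descent; arXiv:1310.7063 (2013)

[4] W. Choi and J. Kim: On the convergence of decentralized gradient descent with diminishing stepsize, revisited; arXiv:2203.09079 (2022)

[5] E. G. Larsson and N. Michelusi: Unified analysis of decentralized gradient descent: a contraction mapping framework; *IEEE Open Journal of Signal Processing*, arXiv:2503.14353 (2025)

[6] D. Yin et al.: Gradient diversity: a key ingredient for scalable distributed learning; arXiv:1706.05699 (2017)

[7] L. Balles and P. Hennig: Dissecting Adam: the sign, magnitude and variance of stochastic gradients; arXiv:1705.07774 (2017)

[8] W. R. Mann: Mean value methods in iteration; *Proceedings of the American Mathematical Society*, Vol. 4, pp. 506–510 (1953)

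[9] B. T. Polyak: *Introduction to Optimization*, Optimization Software (1987)
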